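# THE SAMPLE-SIZE COST OF EXCHANGING MULTINOMIAL AND MULTIVARIATE NORMAL EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

A multinomial experiment has $n$ observations and $m\gg\sqrt n$ cells of comparable probability. We determine how many additional observations it needs to reproduce its normal approximation, and how many the normal experiment needs in the other direction. The number is of order $m^{3/2}$ until $m$ reaches $n^{4/7}$. For larger powers of $n$ it is asymptotic to a multiple of $n^{2/3}m^{1/3}$. The multiple is given by a root of a Hankel determinant, and it jumps at $m=n^{2/3},n^{8/11},n^{10/13},\dots$. A vanishing fraction of additional observations suffices if and only if $m\log m=o(n)$.

**1. Introduction.** Let $\mathcal F=\{\mathbb F_\theta\}$ and $\mathcal G=\{\mathbb G_\theta\}$ be experiments with a common parameter set. Le Cam's (1964) deficiency is
$$\delta(\mathcal F,\mathcal G)=\inf_{\mathsf K}\sup_\theta\|\mathbb F_\theta\mathsf K-\mathbb G_\theta\|,$$
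where $\mathsf K$ ranges over Markov kernels and the total-variation distance takes values in $[0,1]$. When it is small, any risk attainable in $\mathcal G$ for a bounded loss is nearly attainable in $\mathcal F$.

Fix $R>1$, and let $\Theta_R$ be the set of probability vectors in $\mathbb R^m$ with $\max\theta_i\le R\min\theta_i$. Carter (2002) compared the following experiments on $\Theta_R$:

- $\mathcal P_n$ observes a multinomial $\mathcal M(n,\theta)$ vector.
- $\mathcal Q_n$ observes a normal vector with the multinomial's mean and covariance.
- $\mathcal Q_n^*$ observes independent $\mathcal N(\sqrt{n\theta_i},1/4)$ variables.

He bounded the deficiencies between them by $C_Rm\log m/\sqrt n$, and Ouimet (2021) obtained $C_Rm/\sqrt n$. Neither bound is informative once $m\gg\sqrt n$. Nussbaum (1996), Brown, Carter, Low and Zhang (2004) and Ray and Schmidt-Hieber (2018) reach finer resolutions by assuming that neighboring cells have nearly equal probabilities. Brown and Zhang (1998) showed that equivalence can fail without enough of this smoothness.

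A deficiency near one does not tell us whether the failure is expensive to repair. Hodges and Lehmann (1970) compared two procedures by the number of additional observations that the weaker one needs. We ask the same question about these experiments. For $0<\alpha<1$ and any two different members $\mathcal F,\mathcal G$ of $\{\mathcal P,\mathcal Q,\mathcal Q^*\}$, put
$$d_\alpha=\min\{k\ge0:\ \delta(\mathcal F_{n+k},\mathcal G_n)\le\alpha\},\qquad \lambda=\frac nm,\qquad L=\frac{n}{m\log m}.$$
Ouimet's bound gives $d_\alpha=0$ for $m\ll\sqrt n$.

**THEOREM 1.** *Suppose that $\sqrt n\ll m\ll n$. If $L\to\infty$, then*
$$d_\alpha\asymp\min\Big\{m^{3/2},\ \frac{n}{(L\log L)^{1/3}}\Big\}\tag{1.1}$$
*for large $n$, with constants that depend only on $R$ and $\alpha$. If $L$ is bounded, then $\liminf d_\alpha/n>0$. In particular, $d_\alpha=o(n)$ if and only if $m\log m=o(n)$.*

When $m$ is a power of $n$, the second term in (1.1) has order $n^{2/3}m^{1/3}$, and its constant can be identified. Define polynomials $a_j(\beta)$ by
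$$\exp\Big(\frac{\beta v^2}2+\frac{v^3}6\Big)=\sum_{j\ge0}a_j(\beta)\frac{v^j}{j!}.\tag{1.2}$$
For $r\ge2$, let $\beta_r$ be the largest real root of $\det[a_{i+j}(\beta)]_{i,j=0}^r$. Appendix B shows that the $\beta_r$ increase strictly, and that
$$\beta_2^3=\tfrac12,\qquad \beta_3^3=1+\tfrac12\sqrt7 .$$
Assign the numbers $1,0,3/2$ to $\mathcal P,\mathcal Q,\mathcal Q^*$, respectively, and let $\kappa$ be the number of $\mathcal G$ minus that of $\mathcal F$.

**THEOREM 2.** *If $r\ge2$ is fixed and $n^{2r/(2r+3)}\ll m\ll n^{(2r+2)/(2r+5)}$, then for every $\alpha\in(0,1)$,*
$$d_\alpha=(1+o(1))\,\beta_r\,(R\kappa^2)^{1/3}\,n^{2/3}m^{1/3}.\tag{1.3}$$

The right side depends neither on $\alpha$ nor on the direction of the comparison. For example, at $m=n^{3/5}$, converting $\mathcal P$ into $\mathcal Q$ or $\mathcal Q$ into $\mathcal P$ costs asymptotically $(R/2)^{1/3}n^{13/15}$ observations. With $\mathcal Q^*$ in place of $\mathcal Q$ the cost falls by the factor $2^{2/3}$, although it is $\mathcal Q$ that shares the multinomial's moments. Comparing the two theorems also gives $\beta_r\asymp r^{1/3}$. We do not determine the constants outside the ranges of Theorem 2, or the order of $d_\alpha$ for bounded $L$.

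The steps in (1.3) have a simple explanation. A surplus of $\varepsilon n$ observations allows a kernel to add noise with variance of order $\varepsilon\lambda$ to each cell. This noise has to carry a third cumulant of order $\lambda$ and, on its own scale, no higher cumulants. By the theorem of Marcinkiewicz (1939), no distribution does this exactly. Finitely many of the required moments can be matched if the variance is large enough, and the number of cells decides how many of them can be detected.

The proofs borrow several ideas. Mammen (1986) measured the information in additional observations within one model, and Low and Zhou (2007) used such observations for Poissonization. Lou, Bresler and Pananjady (2024) construct Markov kernels by truncating signed ones. Our kernels also start from a formal solution, but we preserve its moments exactly. Lower bounds from Bayes problems with many independent components appear in Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). Here the losses come from the polynomials dual to a truncated moment problem.

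Section 2 reduces the problem to independent cells. Sections 3 and 4 construct the kernels, and Section 5 gives the lower bounds. The theorems are proved in Section 6 and applied to density estimation in Section 7.

1.1. *Conventions.* Limits are taken along sequences of pairs $(n,m)$ with $\sqrt n\ll m\ll n$, so that $1\ll\lambda\ll m$. Here $a\ll b$ means $a/b\to0$, and inequalities are asserted for large $n$. The positive constants $c,C$ may change from line to line. The Hellinger distance is given by $H^2(f,q)=\int(\sqrt f-\sqrt q)^2$. It bounds total variation, and its square is subadditive over products. If $\Phi$ is analytic at $0$ and $P(z)=\sum p_jz^j$ is a polynomial, we write
$$\Phi[P]=\sum_jp_j\Phi^{(j)}(0).$$
This is the expectation of $P$ when $\Phi$ is a moment generating function.

**2. The experiments, one cell at a time.** Each experiment is associated with a one-parameter family and a statistic $X$ whose moment generating function is $M_\mu(v)=\exp\{\mu\psi(v)+\psi^0(v)\}$.

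| Experiment | One cell | $\psi(v)$ | $\psi^0(v)$ | $\psi'''(0)$ |
|---|---|---|---|---|
| $\mathcal P$ | $X\sim\text{Poisson}(\mu)$ | $e^v-1$ | $0$ | $1$ |
| $\mathcal Q$ | $X\sim\mathcal N(\mu,\mu)$ | $v+v^2/2$ | $0$ | $0$ |
| $\mathcal Q^*$ | $Z\sim\mathcal N(\sqrt\mu,\frac14)$, $X=Z^2$ | $v/(1-v/2)$ | $-\frac12\log(1-v/2)$ | $3/2$ |

Let $\widetilde{\mathcal F}_{n'}$ observe $m$ independent cells with $\mu_i=n'\theta_i$. In the third case it observes the $Z_i$, so it equals $\mathcal Q^*_{n'}$. For $n'\sim n$ and $\varepsilon\to0$, write
$$\rho=1-\varepsilon,\qquad\delta^\circ(\varepsilon)=\delta(\widetilde{\mathcal F}_{n'},\widetilde{\mathcal G}_{\rho n'}).$$
Our bounds on $\delta^\circ$ hold for every choice of $n'\sim n$, so $n'$ is left out of the notation.

**LEMMA 1.** *If $0\le k\ll n$, then for suitable choices of $n'$,*
$$\delta^\circ(\varepsilon_+)-o(1)\le\delta(\mathcal F_{n+k},\mathcal G_n)\le\delta^\circ(\varepsilon_-)+o(1),$$
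*where $\varepsilon_\pm=(1+o(1))k/n+O(n^{-1/3})$ and $\varepsilon_+\ge0$.*

PROOF. A Poisson variable with mean $n-n^{2/3}$ is below $n$ with probability tending to one, and one with mean $n+n^{2/3}$ is above $n$ with probability tending to one. Discarding observations therefore gives
$$\delta(\mathcal P_n,\widetilde{\mathcal P}_{n-n^{2/3}})\to0,\qquad\delta(\widetilde{\mathcal P}_{n+n^{2/3}},\mathcal P_n)\to0.$$

For $\mathcal Q_n$ we use the rescaling of Carter (2002, Section 7.1). Write the observation as $n\theta+W$, and let $\Sigma\sim\mathcal N(n,n)$ be independent of it. The observation in $\widetilde{\mathcal Q}_n$ has the law of $\Sigma\theta+W$. Multiplying $n\theta+W$ by $\Sigma/n$ gives $\Sigma\theta+(\Sigma/n)W$. Given $\Sigma$, these two laws are within $C\sqrt m\,|\Sigma/n-1|$, which has mean $O(\sqrt{m/n})$. Rescaling to total $n$ undoes the multiplication, so both deficiencies between $\mathcal Q_n$ and $\widetilde{\mathcal Q}_n$ tend to zero.

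Apply these statements at the sample sizes $n+k$ and $n$, and use the triangle inequality. □

From now on $\varepsilon\ge0$, $X$ is the statistic of a source cell with parameter $\mu$, and $Y$ is that of a target cell with parameter $\rho\mu$. Near $v=0$ define
$$g=\psi_{\mathcal F}^{-1}\circ(\rho\psi_{\mathcal G}),\qquad h(v)=g(v)-\rho v,\qquad h_0=\psi^0_{\mathcal G}-\psi^0_{\mathcal F}\circ g,$$
$$\Phi_x(v)=\exp\{xh(v)+h_0(v)\}.$$
The functions $h$ and $h_0$ vanish at $0$. They are analytic and bounded on a fixed disc, uniformly in $\varepsilon$. By construction,
$$\mathbb E_\mu\big[e^{\rho vX}\Phi_X(v)\big]=M^{\mathcal G}_{\rho\mu}(v).\tag{2.1}$$
If $\Phi_x$ were a moment generating function, adding the corresponding noise to $\rho x$ would reproduce $Y$ exactly. Inverting the power series gives
$$h(v)=\frac{\rho\varepsilon}2v^2+\frac{\kappa+O(\varepsilon)}6v^3+O(|v|^4).\tag{2.2}$$
In particular, if $\varepsilon\lambda^{1/3}\to b$ and $x/\lambda\to\xi>0$, then locally uniformly in $v$,
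$$\Phi_x(\lambda^{-1/3}v)\to\exp\{\xi(bv^2/2+\kappa v^3/6)\}.\tag{2.3}$$
After a real rescaling of $v$, this limit is (1.2) with $\beta=b(\xi/\kappa^2)^{1/3}$.

**3. The distance achieved by matching moments.** In this section and the next, assume that $L\to\infty$ and $\varepsilon\lambda\gg\log m$. Fix $0<\xi_0<1/R$, put $\xi_1=2R$, and let $I=[\xi_0\lambda,\xi_1\lambda]$. Uniformly over $\Theta_R$, each source cell has $\mathbb P(X\notin I)\le e^{-c\lambda}$.

A small part of the available variance is spent on smoothing out the lattice. Choose $\tau$ with $\log m\ll\tau^2\ll\varepsilon\lambda$, and set
$$\Psi_x(v)=\Phi_x(v)e^{-\tau^2v^2/2}.$$

**LEMMA 2.** *Let $B$ be a constant. Suppose that the integer $J\ge1$ and the number $\zeta$ satisfy*
$$J\le B\log m,\qquad L^{-1/2}\ll\zeta\ll1,\qquad\lambda(\varepsilon\zeta^2+\zeta^3)\le BJ.\tag{3.1}$$
*Let $\nu_x$, $x\in\mathbb C$, be complex measures on $[-w,w]$, where $w\le B\sqrt{J\lambda}$, such that*

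(a) *$\int u\,d\nu_x$ is entire in $x$ for every continuous $u$, and $\nu_x$ is a probability for $x\in I$;*

(b) *$\int z^j\,\nu_x(dz)=\Psi_x^{(j)}(0)$ for $0\le j<J$;*

(c) *$\int[1+(\zeta|z|/J)^J]\,|\nu_x|(dz)\le\Omega(x):=\exp\{BJ(1+|x|/\lambda)\}$.*

*Then, with $C$ depending only on $B$, $R$ and $\xi_0$,*
$$\delta^\circ(\varepsilon)\le\sqrt m\,\Big(\frac{CJ}{\lambda\zeta^2}\Big)^{J/2}+o(1).$$

PROOF. Call a quantity negligible if it is $O(m^{-A})$ for every $A$. This property survives multiplication by $\lambda^Ce^{CJ}$.

*The kernel.* Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density, and put
$$k_x(y)=\int\varphi_\tau(y-\rho x-z)\,\nu_x(dz).$$
The kernel acts on each cell separately. For $x\in I$ it draws from $k_x$, and otherwise it returns $0$. If the target is Poisson, it draws an integer $y$ with probability proportional to $k_x(y)$. By Poisson summation the normalizing constant is $1+O(e^{-\tau^2})$, and in this case distances between densities refer to counting measure.

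Let $f_0$ be the density of the output, $q$ the target density, and $f=\mathbb E_\mu k_X$. The Cauchy–Schwarz inequality gives $\mathbb E_\mu[\Omega(X);X\notin I]\le e^{CJ-c\lambda}$, so $\|f_0-f\|_1$ is negligible.

*An inequality for entire functions.* Suppose that $u$ is entire and $|u|\le\Omega$. Then for $|\operatorname{Re}v|\le1$,
$$\big|\mathbb E_\mu[u(X)e^{vX}]\big|\le2e^{BJ}\sup_{|a|\le6BJ/\lambda}|M^{\mathcal F}_\mu(v+a)|.\tag{3.2}$$
Indeed, Cauchy's estimate on the circle of radius $j\lambda/(BJ)$ bounds the $j$th Taylor coefficient of $u$ by $e^{BJ}(eBJ/\lambda)^j/j!$. Also, $\mathbb E_\mu[X^je^{vX}]$ is the $j$th derivative of $M_\mu^{\mathcal F}$, so its modulus is at most $j!(6BJ/\lambda)^{-j}$ times the supremum. Summing over $j$ proves (3.2).

The right side of (3.2) is always at most $e^{CJ}M_\mu^{\mathcal F}(\operatorname{Re}v)$. For $|v|\le1$ it is at most $e^{CJ}|M_\mu^{\mathcal F}(v)|$, because $\log M_\mu^{\mathcal F}$ has derivative $O(\lambda)$ near that disc.

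*The transforms.* Write $v=s+it$ and $\hat\nu_x(v)=\int e^{vz}\nu_x(dz)$. The Laplace transform of $f$ on the real line is
$$\hat f(v)=e^{\tau^2v^2/2}\,\mathbb E_\mu[e^{\rho vX}\hat\nu_X(v)].$$
By (2.2) and (3.1), after enlarging $B$ we have $|\Psi_x(v)|\le\Omega(x)$ for $|v|\le\zeta$. Conditions (b) and (c) and Taylor's theorem now give
$$|\hat\nu_x(v)-\Psi_x(v)|\le3\,\Omega(x)\,(e|v|/\zeta)^Je^{w|v|},\qquad|v|\le\zeta/2.$$
We also have
$$|v|^J\le(CJ/\lambda)^{J/2}e^{\mu|v|^2/30},\qquad w|v|\le CJ+\mu|v|^2/30,\qquad\tau^2\le\mu/30.$$
Combine these with (2.1), (3.2) and (A.1) of the Appendix. With $\eta=(CJ/(\lambda\zeta^2))^{J/2}$, the result is
$$|\hat f(v)-M^{\mathcal G}_{\rho\mu}(v)|\le\eta\exp\{\rho\mu s+\mu(0.7s^2-0.3t^2)\},\qquad|v|\le\zeta/2.\tag{3.3}$$

For larger $|t|$, apply (3.2) to $\hat\nu_x(v)$ itself, which is bounded by $e^{w|s|}\Omega(x)$. With $t_1$ as in Appendix A and $|s|\le\zeta/4$, this gives
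$$|\hat f(v)|\le e^{CJ+\rho\mu s+0.7\mu s^2}\times\begin{cases}e^{-0.4\mu t^2},&|t|\le t_1,\\ e^{-\tau^2t^2/2},&|t|>t_1.\end{cases}\tag{3.4}$$

*Inversion.* Let $\mathcal Y=\{y:|y-\rho\mu|\le\mu\zeta/4\}$. For $y\in\mathcal Y$, invert both transforms along the line $s=(y-\rho\mu)/(1.4\mu)$. Use (3.3) for $|t|\le\zeta/4$. For the remaining $t$ use (3.4), (A.1) and (A.3), recalling that $\lambda\zeta^2\gg\log m$ and $\tau^2\gg\log m$. We obtain
$$|f(y)-q(y)|\le C(\eta+\eta')\,\mu^{-1/2}\exp\Big\{-\frac{(y-\rho\mu)^2}{2.8\mu}\Big\},$$
where $\eta'$ is negligible. By (A.2), $q(y)\ge c\mu^{-1/2}\exp\{-0.6(y-\rho\mu)^2/\mu\}$ on $\mathcal Y$. Since $2/2.8>0.6$,
$$\int_{\mathcal Y}(f-q)^2/q\le C(\eta+\eta')^2.$$

Both $f_0$ and $q$ give negligible mass to $\mathcal Y^c$, by Chernoff's bound and $w\ll\mu\zeta$. The pointwise inequality
$$(\sqrt{f_0}-\sqrt q)^2\le2|f_0-f|+4(f-q)^2/q$$
therefore shows that $H^2(f_0,q)\le C\eta^2+m^{-2}$. Now sum over the cells. If the target is $\mathcal Q^*$, finish by applying $y\mapsto\sqrt{|y|}$. The additional error is the probability that some $Z_i$ is negative, which is at most $me^{-c\lambda}\to0$. □

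**4. Three choices of the perturbation.** The first choice below corrects the skewness by a rare large jump. The second matches a fixed number of moments with the least possible variance. The third matches a growing number of moments.

**LEMMA 3.** *Suppose that $L\to\infty$. There are constants $C$ and $A_1$, depending only on $R$, for which the following hold.*

(i) *If $m\le n^{2/3}$ and $\lambda^{-1/2}\le\varepsilon\le\lambda^{-1/3}$, then $\delta^\circ(\varepsilon)\le C\sqrt m/(\varepsilon\lambda)+o(1)$.*

(ii) *If $r\ge2$ is fixed, $m\ll\lambda^{(2r+2)/3}$ and $\varepsilon\lambda^{1/3}\to b>\beta_r(R\kappa^2)^{1/3}$, then $\delta^\circ(\varepsilon)\to0$.*

(iii) *If $\varepsilon\sim A_1(L\log L)^{-1/3}$, then $\delta^\circ(\varepsilon)\to0$.*

PROOF. In each case $\varepsilon\lambda\gg\log m$. In (i) and (iii) we take $\xi_0=1/(2R)$.

(i) Take $J=4$ and $\zeta=(\varepsilon/\lambda)^{1/4}$. Then $\lambda^{-3/8}\le\zeta\le\lambda^{-1/3}$, and (3.1) holds. Let $k_j=(\log\Psi_x)^{(j)}(0)$. The number $k_1=O(1)$ does not depend on $x$, while $k_2$ and $k_3$ are affine in $x$. On $I$ we have $k_2\asymp\varepsilon\lambda$ and $k_3=O(\lambda)$.

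For a large constant $A$, put
$$z_1=A\sqrt{\varepsilon\lambda},\qquad z_2=2A/\varepsilon\ge2z_1,\qquad a=k_3/(z_2^2-z_1^2).$$
Let $\nu_x$ have mass
$$\frac{k_2}{4z_2^2}\pm\frac a{2z_2}\ \text{ at }k_1\pm z_2,\qquad\frac{k_2}{4z_1^2}\mp\frac a{2z_1}\ \text{ at }k_1\pm z_1,$$
and place the rest of a unit total mass at $k_1$. The mean is $k_1$ and the next two central moments are $k_2$ and $k_3$, which gives (b).

For $x\in I$ and $A$ large, $|a|\le k_2/(2z_2)$ and $k_2\le z_1^2$, so all the masses are nonnegative. For complex $x$, the total variation is $O(1+|x|/\lambda)$ and the fourth absolute moment is $O((\lambda+|x|)/\varepsilon)$. The support has radius $O(\sqrt\lambda)$. Lemma 2 applies, and $(\lambda\zeta^2)^2=\varepsilon\lambda$.

(ii) Take $J=2r+2$ and $\zeta=\lambda^{-1/3}$. Choose $\xi_0<1/R$ with $b(\xi_0/\kappa^2)^{1/3}>\beta_r$. Let $\mathbf a(\xi)\in\mathbb R^J$ list the derivatives at zero, of orders less than $J$, of the limit in (2.3).

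For $\xi\in[\xi_0,\xi_1]$, this vector is interior to the convex cone generated by the vectors $(1,z,\dots,z^{J-1})$, $z\in\mathbb R$. Otherwise a separating hyperplane would give a nonzero polynomial $P\ge0$, of degree at most $2r+1$, whose pairing with $\mathbf a(\xi)$ is nonpositive. But such a $P$ is a sum of squares of polynomials of degree at most $r$, so the pairing is positive by Lemma 6 in Appendix B.

By compactness, there is one finite set of nodes $z_i$ whose cone contains the whole curve $\mathbf a(\xi)$ in its interior. Every interior point has a representation with strictly positive weights. The linear map from weights to moments is onto, and a fixed right inverse extends such a representation to nearby $\xi$. A partition of unity then gives continuous, strictly positive weights on $[\xi_0,\xi_1]$.

Approximate these weights closely by fixed polynomials in $\xi$. Then use the right inverse to correct their moments to $\lambda^{-j/3}\Psi_{\xi\lambda}^{(j)}(0)$. These numbers are polynomials in $\xi$ of bounded degree, and their coefficients converge to those of $\mathbf a(\xi)$. The corrected weights are therefore polynomials with bounded degrees and coefficients, and they are positive on $[\xi_0,\xi_1]$ for large $n$. Placing them at the points $\lambda^{1/3}z_i$ defines $\nu_{\xi\lambda}$. Lemma 2 gives $\delta^\circ\le C\sqrt m\,\lambda^{-(r+1)/3}+o(1)$.

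(iii) Take $J=\lceil6\log m/\log L\rceil\le7\log m/\log L$ and $\zeta=\sqrt{J/(\varepsilon\lambda)}$. Appendix C constructs the measures $\nu_x$ whenever $\lambda\varepsilon^3\ge A^4J$, for a large constant $A=A(R)$. This condition holds with $A_1=2A^{4/3}$. It implies $\zeta\le\varepsilon$, and we also have $\zeta^2L\ge1/(\varepsilon\log L)\to\infty$. Thus (3.1) holds, and Lemma 2 gives
$$\delta^\circ\le\sqrt m\,(C\varepsilon)^{J/2}+o(1)\le\sqrt m\,L^{-J/6}+o(1)\to0.\qquad\square$$

**5. A bound for arbitrary kernels.** A nonnegative polynomial $P$ with $\Phi_x[P]<0$ shows that the moments of $\Phi_x$ cannot be matched. The next lemma turns such a polynomial into an obstruction for every kernel, including kernels that combine the cells.

Let $N$ be an integer with
$$\lambda\le N\ll m,\qquad L_N:=\lambda/\log N\to\infty.\tag{5.1}$$
Fix $\xi\in(1/R,1]$, and put
$$\mu_0=\xi\lambda,\qquad K^2=\log N\,\log L_N,\qquad D=K\sqrt{\mu_0}.$$
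Then $\log N\ll K^2\ll\lambda$ and $K\le\log N$.

**LEMMA 4.** *Let $1\le r\ll\log N$ and $P_x(z)=\sum_{j\le2r}p_j(x)z^j$. Suppose that the $p_j$ are entire, with $|p_j(x)|\le\bar p_j\exp(Cr|x-\mu_0|/D)$, and put $\bar P(a)=\sum\bar p_ja^j$. Assume that $P_x(z)\ge0$ for real $x$ and $z$, and that*
$$\Phi_x[P_x]\le-1\qquad\text{for }x\in[\mu_0-D,\mu_0+D].$$
*Then $\delta^\circ(\varepsilon)\to1$ under either of the following conditions:*

(a) *$\bar P(D)\le N^{1/3}$;*

(b) *$r$ is fixed and $\bar P(\sqrt\lambda)\ll\sqrt N$.*

PROOF. Here negligible means $O(N^{-A})$ for every $A$. In both cases $\bar P(D)\le N$, so $\bar P(D)e^{Cr-cK^2}$ is negligible.

*A prior for one cell.* Each source family is exponential. Its likelihood ratio with respect to $\mu_0$ has the form $\exp\{\gamma S-\Gamma(\gamma)\}$, with $S$ and $\gamma$ as follows. The function $\chi$ recovers $X$ from $S$ when $X\ge0$.

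| Source | $S$ | $\gamma$ | $\chi(z)$ |
|---|---|---|---|
| $\mathcal P$ | $(X-\mu_0)/\sqrt{\mu_0}$ | $\sqrt{\mu_0}\log(\mu/\mu_0)$ | $\mu_0+\sqrt{\mu_0}\,z$ |
| $\mathcal Q$ | $(X^2-\mu_0^2)/(2\mu_0^{3/2})$ | $\sqrt{\mu_0}(1-\mu_0/\mu)$ | $\mu_0(1+2z/\sqrt{\mu_0})^{1/2}$ |
| $\mathcal Q^*$ | $2(Z-\sqrt{\mu_0})$ | $2(\sqrt\mu-\sqrt{\mu_0})$ | $(\sqrt{\mu_0}+z/2)^2$ |

On $|z|\le3K$, the function $\chi$ is analytic and $\chi(z)-\mu_0=(1+o(1))\sqrt{\mu_0}\,z$. Uniformly for $|\gamma|\le K$,
$$\mu-\mu_0=(1+o(1))\sqrt{\mu_0}\,\gamma,\qquad\Gamma'(\gamma)=\mathbb E_\mu S=(1+o(1))\gamma+o(1).$$

Give $\gamma$ the prior density proportional to $\exp\{\Gamma(\gamma)-\gamma^2\}$ on $[-K,K]$. This density is at most $Ce^{-\gamma^2/3}$. Together with (A.1), this gives the marginal bounds
$$\mathbb Ee^{s(X-\mu_0)}+\mathbb Ee^{s(Y-\rho\mu_0)}\le Ce^{C\mu_0s^2},\qquad|s|\le t_1.\tag{5.2}$$
The event $\mathcal A=\{|S|\le K/2,\ X=\chi(S)\}$ holds when $|X-\mu_0|\le D/4$ and, in the third family, $Z>0$. Hence $\mathbb P(\mathcal A^c)\le Ce^{-cK^2}$. On $\mathcal A$ we have $|X-\mu_0|\le D$. Given the source observation, $2\gamma$ has the $\mathcal N(S,2)$ law conditioned to lie in $[-2K,2K]$.

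*Inverting the posterior expectation.* For an entire function $u$, let $\|u\|$ be its maximum modulus on $|x-\mu_0|\le4D$. With $U$ standard normal, define
$$\tilde u(\gamma)=\mathbb E_U\big[u(\chi(2\gamma+i\sqrt2\,U));\ |U|\le K\big].$$
Then $|\tilde u|\le\|u\|$, and $\tilde u$ is real if $u$ is real on the real axis.

Given the observation, $2\gamma+i\sqrt2U$ follows a rotation-invariant normal law centered at $S$, truncated to a rectangle. On $\mathcal A$ the rectangle contains the disc of radius $K$ about $S$. The mean value property on this disc gives
$$\big|\mathbb E[\tilde u(\gamma)\mid S]-u(X)\big|\le Ce^{-cK^2}\|u\|\qquad\text{on }\mathcal A.\tag{5.3}$$

*The loss.* Expand $P_x(y-\rho x)=\sum_jc_j(x)(y-\rho\mu_0)^j$, and set
$$\ell_0(\gamma,y)=\sum_j\tilde c_j(\gamma)(y-\rho\mu_0)^j,\qquad\ell=\ell_0\,\mathbf 1\{|y-\rho\mu_0|\le D\}.$$
Put $\Omega_0(x)=\exp\{Cr(1+|x-\mu_0|/D)\}$. The coefficient bounds imply $\sum_j|c_j(x)|D^j\le\bar P(D)\Omega_0(x)$, and so $|\ell|\le e^{Cr}\bar P(D)$. Since $P_x\ge0$, (5.3) gives
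$$\inf_y\mathbb E[\ell(\gamma,y)\mid S]\ge-\eta'\qquad\text{on }\mathcal A,\tag{5.4}$$
with $\eta'$ negligible.

A genuine target observation achieves a smaller expected loss. Let $u_j(x)$ be the $j$th derivative at $v=0$ of $e^{\rho(x-\mu_0)v}\Phi_x(v)$. By (2.1) and the definition of the $c_j$,
$$\mathbb E[(Y-\rho\mu_0)^j\mid\gamma]=\mathbb E[u_j(X)\mid\gamma],\qquad\sum_jc_j(x)u_j(x)=\Phi_x[P_x].$$
Cauchy's estimate on $|v|=2r/D$ gives $|u_j(x)|\le D^j\Omega_0(x)$ for $j\le2r$. By (5.2), both $\Omega_0(X)$ and $\exp(2r|Y-\rho\mu_0|/D)$ have second moment at most $e^{Cr}$. The Cauchy–Schwarz inequality then shows that $\mathbb E|\ell-\ell_0|$ is negligible. It also shows that $\mathcal A^c$ makes a negligible contribution to
$$\mathbb E\ell_0(\gamma,Y)=\sum_j\mathbb E\big[\mathbb E(\tilde c_j(\gamma)\mid S)\,u_j(X)\big].$$
Applying (5.3) on $\mathcal A$, we obtain
$$\mathbb E\ell(\gamma,Y)=\mathbb E\big[\Phi_X[P_X];\mathcal A\big]+o(1)\le-\tfrac12.\tag{5.5}$$

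There is also a number $V$ such that
$$V\ll\sqrt N,\qquad\mathbb E\ell(\gamma,Y)^2\le V^2,\qquad\sup|\ell|\le V\sqrt N/2.\tag{5.6}$$
In case (a), take $V=e^{Cr}N^{1/3}$. In case (b), take $V=C\bar P(\sqrt\lambda)$ and use
$$|\ell(\gamma,y)|\le C\bar P(\sqrt\lambda)\big(1+|\gamma|+|y-\rho\mu_0|/\sqrt\lambda\big)^{2r},$$
together with (5.2) and $K\le\log N$. Note that (5.5) forces $V\ge1/2$.

*The test on $N$ cells.* Draw $\gamma_1,\dots,\gamma_N$ independently from the prior, and consider
$$\Pi=\prod_{i\le N}\Big(1-\frac{\ell(\gamma_i,Y_i)}{V\sqrt N}\Big).$$
Suppose first that the $Y_i$ come from the target. The inequality $\log(1-a)\ge-a-a^2$ for $|a|\le1/2$, with (5.5) and (5.6), gives
$$\log\Pi\ge\frac{\sqrt N}{2V}-O_P(1).$$

Suppose instead that the $Y_i$ are produced by any kernel from the $N$ source observations. Given those observations and all the $Y_i$, the $\gamma_i$ are independent and have their posterior laws. By (5.4), the conditional mean of the $i$th factor is at most $1+\eta'+\mathbf 1_{\mathcal A_i^c}$. These bounds are independent across $i$, so
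$$\mathbb E\Pi\le\big(1+\eta'+\mathbb P(\mathcal A^c)\big)^N\to1.$$
The event $\{\log\Pi>\sqrt N/(4V)\}$ thus has probability tending to one in the first case. Its probability tends to zero in the second case, uniformly over kernels.

*Embedding in $\Theta_R$.* Put $\theta_i=\mu_i/n'$ for $i\le N$, and divide the remaining probability equally among the other cells. Since $N\ll m$, we have $m\theta_i\to\xi$ for $i\le N$ and $m\theta_i\to1$ for $i>N$, uniformly. Hence $\theta\in\Theta_R$.

Each remaining source parameter differs from its prior mean by $(m-N)^{-1}\sum_{i\le N}(\mathbb E\mu_i-\mu_i)$, and each source family has Fisher information $O(1/\lambda)$ in $\mu$. Fixing these parameters at their prior means therefore costs an expected squared Hellinger distance of at most
$$\frac C{m\lambda}\operatorname{Var}\Big(\sum_{i\le N}\mu_i\Big)=O(N/m)\to0.$$
After this change the remaining observations are independent randomization, and the preceding test applies. Every kernel thus has total-variation error at least $1-o(1)$ on average over the prior. □

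**LEMMA 5.** *Let $N$ satisfy (5.1). There is an absolute constant $c_0>0$ such that $\delta^\circ(\varepsilon)\to1$ in each of the following cases.*

(i) *$\varepsilon\le\varepsilon_0$, where $\lambda^{-1/2}\le\varepsilon_0\ll\lambda^{-1/3}$ and $N\gg(\varepsilon_0\lambda)^2$.*

(ii) *$r\ge2$ is fixed, $N\gg\lambda^{2r/3}$ and $\varepsilon\lambda^{1/3}\to b<\beta_r(R\kappa^2)^{1/3}$.*

(iii) *$c_0^3\log N\ge\log L_N$ and $\varepsilon\le\frac14c_0(L_N\log L_N)^{-1/3}$.*

PROOF. On the interval in Lemma 4, $x\sim\xi\lambda$ uniformly.

(i) Take $\xi=1$. By (2.2),
$$\Phi_x[z^2]\le(1+o(1))\varepsilon_0\lambda,\qquad\Phi_x[z^3]=(\kappa+o(1))\lambda,\qquad\Phi_x[z^4]=O(\lambda+\varepsilon_0^2\lambda^2).$$
The polynomial $P(z)=5\varepsilon_0\lambda^{-1}z^2(z-\kappa/\varepsilon_0)^2$ therefore satisfies $\Phi_x[P]\le-5\kappa^2+o(1)\le-1$. Also $\bar P(\sqrt\lambda)\le C\varepsilon_0\lambda$, so Lemma 4(b) applies.

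(ii) Choose $\xi\in(1/R,1]$ with $b(\xi/\kappa^2)^{1/3}<\beta_r$. By Lemma 6, there is a real polynomial $p$ of degree at most $r$ such that the limit in (2.3) assigns the value $-2$ to $p^2$. Take $P(z)=p(\lambda^{-1/3}z)^2$. Then $\bar P(\sqrt\lambda)=O(\lambda^{r/3})$, and Lemma 4(b) applies.

(iii) A moment generating function satisfies $|M(s+it)|\le M(s)$. As in the classical proof of Marcinkiewicz's theorem, we locate a violation of this inequality. We then convert the violation into a polynomial.

Take $\xi=1$ and $\zeta=c_0(L_N\log L_N)^{-1/3}$, so that $\lambda\zeta^3\ge1$. Let $r=\lceil A\lambda\zeta^3\rceil$ for a large absolute constant $A$, and note that $r\ll\log N$. Put $s=-\zeta\operatorname{sgn}\kappa$ and $v=s+i\zeta$. By (2.2),
$$\operatorname{Re}h(v)-h(s)=\tfrac12\zeta^2(|\kappa|\zeta-\rho\varepsilon)+o(\zeta^3)\ge\zeta^3/9.$$
Hence $|\Phi_x(v)|\ge e^{1/10}\Phi_x(s)$. Moreover, $|\log\Phi_x|\le C\lambda\zeta^3$ on the disc of radius $4\zeta$, with $C$ absolute.

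Let $\phi(x)=x\operatorname{Im}h(v)+\operatorname{Im}h_0(v)$, which is the argument of $\Phi_x(v)$ for real $x$. With $e_r(z)=\sum_{j\le r}z^j/j!$, define
$$p_x(z)=\frac1{2i}\Big[e^{-i\phi(x)/2}e_r(vz/2)-e^{i\phi(x)/2}e_r(\bar vz/2)\Big].$$
This is real for real $x$ and $z$.

The number $\Phi_x[e_r(az)e_r(a'z)]$ is the Taylor series of $\Phi_x(a+a')$ truncated at degree $r$ in each variable. For $|a|,|a'|\le\zeta$, Cauchy's estimate on the bidisc of radius $2\zeta$ bounds the truncation error by $C2^{-r}e^{C\lambda\zeta^3}$. Expanding the square gives
$$\Phi_x[p_x^2]=\tfrac12\big(\Phi_x(s)-|\Phi_x(v)|\big)+O(2^{-r}e^{C\lambda\zeta^3})\le-e^{-r},$$
provided that $A$ is large enough.

Take $P_x=e^rp_x^2$. For complex $x$ we have $|\operatorname{Im}\phi(x)|\le C\zeta^3|x-\mu_0|\le Cr|x-\mu_0|/D$. The coefficient condition in Lemma 4 thus holds with $\bar P(a)=e^re_r(\zeta a)^2$. Finally,
$$(\zeta D/r)^2\le\frac{K^2}{\lambda\zeta^4}=c_0^{-4}L_N^{1/3}(\log L_N)^{7/3},$$
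and therefore
$$\bar P(D)\le e^{3r}\max(1,\zeta D/r)^{2r}\le L_N^{\,r}\le N^{2Ac_0^3}.$$
Choose $c_0^3=1/(6A)$ and apply Lemma 4(a). □

**6. Proofs of the theorems.** Lemma 1 converts a number $k\ll n$ of additional observations into $\varepsilon=(1+o(1))k/n+O(n^{-1/3})$. The error $n^{-1/3}$ is of smaller order than both $m^{3/2}/n$ and $\lambda^{-1/3}$. When $L\to\infty$, we also have $\lambda^{-1/3}\le(L\log L)^{-1/3}$.

6.1. *Proof of Theorem 1.* Suppose first that $L\to\infty$. Lemma 3(iii) gives
$$d_\alpha\le\lceil A_1n(L\log L)^{-1/3}\rceil.\tag{6.1}$$
Let $A$ be a large constant depending on $R$ and $\alpha$. If $2Am^{3/2}\le n^{2/3}m^{1/3}$, take $k=\lceil Am^{3/2}\rceil$. Lemma 3(i) bounds the deficiency by $C/A+o(1)\le\alpha$.

If $2Am^{3/2}>n^{2/3}m^{1/3}$, then (6.1) is already $O(m^{3/2})$. For $m\le n^{2/3}$ this follows from $L\log L\asymp\lambda$, and for $m>n^{2/3}$ it follows from $m^{3/2}>n$. This proves the upper bound in (1.1).

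For the lower bound, let $k$ be of smaller order than the right side of (1.1). We claim that $\delta(\mathcal F_{n+k},\mathcal G_n)\to1$. By passing to subsequences, it is enough to treat two cases.

- If $\log m/\log L$ is bounded, then $L\log L\asymp\lambda$. The number $\varepsilon_0=\max(\varepsilon,\lambda^{-1/2})$ satisfies $\varepsilon_0\ll\lambda^{-1/3}$ and $(\varepsilon_0\lambda)^2\ll m$. Apply Lemma 5(i) with $(\varepsilon_0\lambda)^2\ll N\ll m$.
- If $\log m/\log L\to\infty$, then $\lambda=m^{o(1)}$. Apply Lemma 5(iii) with $N=\lceil\sqrt m\,\rceil$, for which $L_N\sim2L$.

If no constant $c(R,\alpha)$ served in the lower bound, a diagonal selection would give pairs $(n,m)$ with $m/\sqrt n\to\infty$ and $L\to\infty$ along which $d_\alpha$ has smaller order than (1.1). Taking $k=d_\alpha$ would contradict the claim.

Now let $L$ be bounded, and suppose that $k=d_\alpha\ll n$ along a subsequence. Then $\varepsilon\to0$. Choose $\omega\to\infty$ so slowly that $\omega\le\sqrt\lambda$ and $\varepsilon^3\omega\log\omega\to0$, and put $N=\lceil e^{\lambda/\omega}\rceil$. Then $L_N\sim\omega$ and $N\ge\lambda$. Also $\log N\ll\lambda=O(\log m)$, so $N\ll m$. Lemma 5(iii) shows that the deficiency tends to one, which is a contradiction. □

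6.2. *Proof of Theorem 2.* The assumption on $m$ is equivalent to
$$\lambda^{2r/3}\ll m\ll\lambda^{(2r+2)/3}.$$
Choose $N$ with $\lambda^{2r/3}\ll N\ll m$. If $k/(n^{2/3}m^{1/3})\to b\in[0,\infty)$, then $\varepsilon\lambda^{1/3}\to b$. By Lemma 3(ii), the deficiency tends to zero when $b>\beta_r(R\kappa^2)^{1/3}$. By Lemma 5(ii), it tends to one when $b<\beta_r(R\kappa^2)^{1/3}$.

The first statement bounds the upper limit of $d_\alpha/(n^{2/3}m^{1/3})$. The second, applied along subsequences with $k=d_\alpha$, bounds the lower limit. □

**7. A consequence for density estimation.** Let a probability space with measure $\pi$ be divided into $m$ cells of equal measure, where $\sqrt n\ll m\ll n/\log n$. Write $\bar f$ for the cellwise average of a density $f$. Consider any class of densities, possibly depending on $n$, such that for a fixed $M>1$,
$$1/M\le f\le M,\qquad n\sup_f\|f-\bar f\|_2^2\to0.$$
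Let $\mathcal D_n$ observe $n$ independent draws from $f$. Let $\mathcal W_n$ observe $dY=\sqrt f\,d\pi+(4n)^{-1/2}dW$, where $W$ is white noise with intensity $\pi$.

Replacing $f$ by $\bar f$ changes either experiment by $O(\sqrt n\,\|f-\bar f\|_2)=o(1)$. After this replacement, the cell counts are sufficient in the first experiment, and the increments of $Y$ over the cells are sufficient in the second. They give subexperiments of $\mathcal P_n$ and $\mathcal Q_n^*$ with $R=M^2$. By Lemmas 1 and 3(iii),
$$\delta(\mathcal D_{n+k},\mathcal W_n)+\delta(\mathcal W_{n+k},\mathcal D_n)\to0\qquad\text{for }k=\lceil A_1n(L\log L)^{-1/3}\rceil=o(n).$$

No smoothness across cells is required. In particular, this covers the class of all histograms with values in $[1/M,M]$. For that class Theorem 1 shows that both deficiencies tend to one at equal sample sizes.

## APPENDIX

**A. Local estimates for the three families.** Let $q_\mu$ be the density or mass function of $X$, and write $v=s+it$. There are absolute constants $0<t_1<1/2$ and $c>0$ such that the following hold for large $\mu$, $|s|\le t_1$ and $|y-\mu|\le c\mu$. In the Poisson case $y$ is an integer.
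$$|M_\mu(v)|\le2\exp\{\mu(s+0.55s^2-0.45t^2)\}\qquad(|t|\le t_1),\tag{A.1}$$
$$q_\mu(y)\ge c\mu^{-1/2}\exp\{-0.55(y-\mu)^2/\mu\},\tag{A.2}$$
$$q_\mu(y)=\frac1{2\pi}\int_{-t_1}^{t_1}e^{-vy}M_\mu(v)\,dt+O\big(e^{-c\mu-sy}M_\mu(s)\big).\tag{A.3}$$

Inequality (A.1) follows from $\psi(v)=v+v^2/2+O(|v|^3)$.

Inequality (A.2) follows from Stirling's formula in the first family and is immediate in the second. In the third it follows from $q_\mu(y)\ge(2\pi y)^{-1/2}\exp\{-2(\sqrt y-\sqrt\mu)^2\}$.

For (A.3), apply Fourier inversion to $e^{sy}q_\mu(y)$. In the Poisson case the integral is over $|t|\le\pi$, and $|M_\mu(v)|/M_\mu(s)=\exp\{-\mu e^s(1-\cos t)\}$. In the second family this ratio is $e^{-\mu t^2/2}$. In the third family inversion holds as a principal value, since the density is smooth at $y>0$. There $\psi(v)=-2+4/(2-v)$, so for $|t|\ge t_1$,
$$|M_\mu(v)|\le\frac{Ce^{-c\mu}M_\mu(s)}{(1+|t|)^{1/2}},\qquad|M_\mu'(v)|\le\frac{C\mu\,|M_\mu(v)|}{1+|t|}.$$
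One integration by parts bounds the integral over $|t|\ge t_1$.

**B. The Hankel determinants.** Let $\mathcal L_\beta$ be the linear functional on polynomials with $\mathcal L_\beta[z^j]=a_j(\beta)$.

**LEMMA 6.** *Let $r\ge2$. On real polynomials of degree at most $r$, the form $p\mapsto\mathcal L_\beta[p^2]$ is positive definite for $\beta>\beta_r$ and takes a negative value for $\beta<\beta_r$. Moreover, $\beta_{r+1}>\beta_r$.*

PROOF. The set of $\beta$ for which the form is positive semidefinite is closed. It lies in $[0,\infty)$ because $\mathcal L_\beta[z^2]=\beta$. It contains all large $\beta$, because $\beta^{-j/2}a_j(\beta)$ tends to the $j$th standard normal moment.

For $t>0$ and $U$ standard normal,
$$\mathcal L_{\beta+t}[p^2]=\mathbb E\,\mathcal L_\beta\big[p(\cdot+\sqrt t\,U)^2\big].$$
If the form is semidefinite at $\beta$ and $p\ne0$, the integrand is a nonnegative, nonzero polynomial in $U$. The form is therefore definite at $\beta+t$. It follows that the set is a closed half-line, and that the form is singular at its endpoint and definite beyond it. The endpoint is thus $\beta_r$.

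Clearly $\beta_{r+1}\ge\beta_r$. Suppose that both equal $\beta$. Take a nonzero $p$ of least degree with $\mathcal L_\beta[p^2]=0$, so that $1\le\deg p\le r$. Semidefiniteness in degree $r+1$ gives $\mathcal L_\beta[pq]=0$ whenever $\deg q\le r+1$. Differentiating (1.2) gives the identity
$$\mathcal L_\beta[zu]=\beta\mathcal L_\beta[u']+\tfrac12\mathcal L_\beta[u''].$$
With $u=p^2$, it reduces to $\mathcal L_\beta[(p')^2]=0$. This contradicts the choice of $p$. □

The first seven $a_j$ are $1,\ 0,\ \beta,\ 1,\ 3\beta^2,\ 10\beta,\ 15\beta^3+10$. The determinants for $r=2$ and $r=3$ are $2\beta^3-1$ and $12\beta^6-24\beta^3-9$, which give the values stated in Section 1.

**C. Matching a growing number of moments.** We construct the measures used in Lemma 3(iii). Suppose that $\lambda\varepsilon^3\ge A^4J$. Put
$$\sigma=\sqrt{\varepsilon\lambda},\qquad T=A\sqrt J,\qquad z_0=\xi_0T/10,\qquad\Lambda_x(v)=\log\Psi_x(v/\sigma).$$
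Until the last paragraph, $c$ and $C$ depend only on $R$, and $A$ is taken large in terms of them.

Since $T/(\varepsilon\sigma)\le1/A$, expansion (2.2) shows that for $x=\xi\lambda\in I$,
$$\Lambda_x(0)=0,\qquad\Lambda_x'(0)=o(1),\qquad|\Lambda_x''(v)/\xi-1|\le C/A\quad(|v|\le2T).$$
Thus for $u$ and $u_0$ in this disc,
$$\Lambda_x(u)=\Lambda_x(u_0)+\Lambda_x'(u_0)(u-u_0)+\tfrac12\xi(1+\vartheta)(u-u_0)^2,\qquad|\vartheta|\le C/A.\tag{C.1}$$
For $x\in\mathbb C$ and $|z|\le z_0$, define
$$s_x(z)=\frac1{2\pi i}\int_{-iT}^{iT}e^{\Lambda_x(u)-uz}\,du.$$
This is entire in $x$, and it is real for real $x$.

C.1. *Positivity.* Let $x\in I$. There is a real $u_z$ with $\Lambda_x'(u_z)=z$ and $|u_z|\le\min\{T/8,\,C(1+|z|)\}$. Move the path of integration to
$$-iT\to u_z-iT\to u_z+iT\to iT,$$
and use (C.1) with $u_0=u_z$. After the factor $e^{\Lambda_x(u_z)-u_zz}$ is removed, the horizontal pieces contribute $O(e^{-cT^2})$. The vertical piece contributes $(2\pi\xi)^{-1/2}+O(1/A)$. By (C.1) with $u=0$, the removed factor is at least $e^{-\xi u_z^2}$. Therefore
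$$s_x(z)\ge ce^{-C(1+z^2)},\qquad|z|\le z_0.\tag{C.2}$$

C.2. *The moments.* For $x\in I$ and $|v|\le\sqrt J=T/A$,
$$\int_{-z_0}^{z_0}e^{vz}s_x(z)\,dz=\frac1{2\pi i}\int_{-iT}^{iT}e^{\Lambda_x(u)}\,\frac{e^{(u-v)z_0}-e^{-(u-v)z_0}}{u-v}\,du.$$
Let $a=z_0/(2\xi_1)$, and let $\mathcal C_\pm$ be the paths $-iT\to\pm a-iT\to\pm a+iT\to iT$. The integrand is holomorphic, so we may integrate over $\mathcal C_+$. Then move the term containing $e^{(u-v)z_0}$ to $\mathcal C_-$. This produces the residue $e^{\Lambda_x(v)}$.

By (C.1) with $u_0=0$, we have $\operatorname{Re}\{\Lambda_x(u)\mp uz_0\}\le-cT^2$ on $\mathcal C_\pm$. On these paths $|u-v|\ge a/2$, and $|vz_0|\le CT^2/A$. Consequently,
$$\Big|\int_{-z_0}^{z_0}e^{vz}s_x(z)\,dz-e^{\Lambda_x(v)}\Big|\le Ce^{-cT^2}.$$
By Cauchy's estimate, the moment errors
$$b_j(x)=(e^{\Lambda_x})^{(j)}(0)-\int_{-z_0}^{z_0}z^js_x(z)\,dz$$
satisfy $|b_j(x)|\le CJ^{j/2}e^{-cT^2}$ for $j<J$.

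C.3. *The correction.* Let $\mathsf P_l(z)=\sum_j\mathsf P_{lj}z^j$ be the Legendre polynomials. They satisfy $|\mathsf P_l|\le1$ on $[-1,1]$ and $\sum_j|\mathsf P_{lj}|\le3^l$. For $|z|\le\sqrt J\le z_0$, define
$$\pi_x(z)=J^{-1/2}\sum_{l<J}(l+\tfrac12)\,\mathsf P_l(z/\sqrt J)\sum_j\mathsf P_{lj}J^{-j/2}b_j(x),$$
and set $\pi_x=0$ elsewhere. By orthogonality, $\int z^j\pi_x(z)\,dz=b_j(x)$ for $j<J$. For $x\in I$ we have $|\pi_x|\le C^Je^{-cA^2J}$. When $A$ is large, this is smaller than the bound (C.2) on $|z|\le\sqrt J$.

Hence $s_x+\pi_x$ is a probability density on $[-z_0,z_0]$ for $x\in I$. For every $x\in\mathbb C$, its moments of order less than $J$ are those of $e^{\Lambda_x}$. Let $\nu_x$ be its image under $z\mapsto\sigma z$. Conditions (a) and (b) of Lemma 2 then hold.

Now fix $A$ and allow constants to depend on it. The support radius is $w=\sigma z_0=O(J/\zeta)=O(\sqrt{J\lambda})$. For complex $x$ and $|u|\le2T$, (2.2) gives $|\Lambda_x(u)|\le CJ(1+|x|/\lambda)$. The defining formulas therefore bound $s_x$, the numbers $J^{-j/2}b_j(x)$, and the total variation of $\nu_x$ by $\exp\{CJ(1+|x|/\lambda)\}$. Since $(\zeta w/J)^J\le C^J$, condition (c) follows. □
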